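\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}

\title{The sharpest utilization thresholds for rate monotonic scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The rate monotonic schedulability of a large random task set disappears over a short interval of utilizations. Gopalakrishnan conjectured that, for $n$ tasks, this interval has width $O(n^{-1/2})$. We determine how much narrower it can be. We consider one processor, deadlines equal to periods, and task utilizations drawn uniformly subject to their sum; the periods may be chosen freely for each $n$. The least width of a threshold located at utilization $U$ is $\Theta(n^{-1/2})$ for $\ln 2<U<U_c$, $\Theta(n^{-3/4})$ for $U_c<U<5/6$, and $\Theta(n^{-7/8})$ for $5/6\le U<1$. Here $U_c=0.7806\ldots$ is an explicit algebraic number. The lower bounds hold for every choice of periods, and explicit constructions match them. Thus the conjectured exponent cannot be improved below $U_c$, can be improved above $U_c$, and cannot be pushed past $7/8$ while the threshold stays away from full utilization.
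\end{abstract}

\section{Introduction}

A real-time system has to decide whether it can take on a workload without missing deadlines, and the cheapest way to decide is to look at processor utilization. Liu and Layland~\cite{LL73} proved that the rate monotonic policy schedules every set of periodic tasks, with deadlines equal to periods, whose utilization is at most $\ln 2$. Between $\ln 2$ and $1$ the outcome depends on the periods and on how the utilization is shared among the tasks.

For large random task sets, utilization is a much better predictor than this suggests. Lehoczky, Sha and Ding~\cite{LSD89} studied the utilization at which such task sets break down. Gopalakrishnan~\cite{G09} described the phenomenon as a sharp threshold: the probability of schedulability falls from nearly $1$ to nearly $0$ within an interval that shrinks as the number $n$ of tasks grows. He conjectured that the width of the interval is $O(n^{-1/2})$, and pointed out that its location depends on the periods~\cite[Remarks~1 and~2]{G09}.

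We ask how far this sharpness can be improved by a good choice of periods. Harmonic periods give a perfect step, but only at utilization $1$. At any other location one might expect the central limit theorem to forbid widths below $n^{-1/2}$. That is true only up to the utilization
\begin{equation}\label{eq:Uc}
 U_c:=\min_{s\ge1}\gamma(s)=0.7806\ldots,\qquad
 \gamma(s):=\frac{s-1}{s+1}+\frac1{2s}+\frac1{2s+1}.
\end{equation}
When the task utilizations are uniformly distributed subject to their sum, and the periods may depend on $n$, we obtain the following answer.
\begin{center}
\begin{tabular}{cc}
\hline
Location $U$ of the threshold & Least width over all periods\\
\hline
$\ln 2<U<U_c$ & $\Theta(n^{-1/2})$\\
$U_c<U<5/6$ & $\Theta(n^{-3/4})$\\
$5/6\le U<1$ & $\Theta(n^{-7/8})$\\
\hline
\end{tabular}
\end{center}

Two kinds of cancellation account for these exponents. First, the random fluctuations of demand at two different instants can offset each other. A small group of low-priority tasks with graded periods can exploit this once $U>U_c$. Second, nearly all the fluctuation at a single instant can vanish, because nearly all tasks have their next release at the same time. This becomes useful at $U=5/6$. Measured in units of one task's average utilization, each cancellation replaces a fluctuation by its square root, so $n^{1/2}$ becomes $n^{1/4}$ and then $n^{1/8}$. Most of our effort goes into proving that no arrangement of periods does better, and that neither gain is available at a lower utilization.

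{\bf Motivation.} Inside the threshold interval, an admission test that knows only the periods and the total utilization is wrong with substantial probability whichever answer it gives. A lower bound on the width therefore limits the resolution of all such tests, even when the designer controls the periods.

Section~\ref{sec:model} fixes the model and Section~\ref{sec:thresholds} defines the least width. Section~\ref{sec:maxmin} puts the exact schedulability test in the form that we need. We prove the lower bounds in Section~\ref{sec:lower} and give the constructions in Section~\ref{sec:upper}. Related work (Section~\ref{sec:related}) and conclusions (Section~\ref{sec:conclusions}) follow.

\section{System and task models}
\label{sec:model}

{\bf Platform model.} There is one processor, and scheduling is preemptive with static priorities.

{\bf Task model.} There are $n$ independent tasks with real periods $0<P_1\le\dots\le P_n$. Task $j$ releases a job at times $0,P_j,2P_j,\dots$. Each job needs $c_j=u_jP_j$ units of execution before the next release. A smaller index means a higher priority, so the policy is rate monotonic.

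{\bf Random model.} Given the period vector $P$ and the total utilization $U$, the vector $(u_1,\dots,u_n)$ is uniform on the simplex $\{u_j\ge0,\ \sum_j u_j=U\}$. This is the distribution produced by {\sc UUniSort}~\cite{BB05} and used in the main experiments of~\cite{G09}. (We do not use the quantized random graph model of that paper.) We realize it as
\[
 u_j=UX_j/S,\qquad S=X_1+\dots+X_n,
\]
where the $X_j$ are independent exponential variables with mean $1$. An event holds \emph{with high probability} if its probability tends to $1$ as $n\to\infty$.

\section{Utilization thresholds and their widths}
\label{sec:thresholds}

Let $\mu_P(U)$ be the probability that the task set is schedulable. It is a nonincreasing function of $U$.

\begin{definition}[Least width]
For $0<\epsilon<1/2$, let $w_n(U,\epsilon)$ be the infimum of $2h$ over all $h>0$ for which some vector $P$ of $n$ periods satisfies
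\[
 \mu_P(U-h)\ge1-\epsilon\qquad\text{and}\qquad\mu_P(U+h)\le\epsilon .
\]
\end{definition}

\begin{definition}[Sharpness exponent]
For $\ln2\le U<1$, let
\[
 \kappa(U)=\begin{cases}
 1/2&\text{if } U<U_c,\\
 3/4&\text{if } U_c\le U<5/6,\\
 7/8&\text{if } U\ge 5/6.
 \end{cases}
\]
\end{definition}

{\em Our main result is that $w_n(U,\epsilon)=\Theta(n^{-\kappa(U)})$ for every fixed $\epsilon\in(0,1/2)$ and every fixed $U\in(\ln2,1)$ other than $U_c$.} At $U=U_c$ we prove only the lower bound.

We will need some numerical facts about~\eqref{eq:Uc}. The function
\[
 (s+1)^2\gamma'(s)=2-\frac{(s+1)^2}{2s^2}-\frac{2(s+1)^2}{(2s+1)^2}
\]
is increasing and changes sign between $1.72$ and $1.73$. So $\gamma$ has a unique minimizer $s^*$, which lies in that interval. Also $0.78<U_c\le\gamma(7/4)=541/693<25/32$.

\section{Schedulability as a max--min property}
\label{sec:maxmin}

Put $r(p,t)=p\lceil t/p\rceil$ and $r_j(t)=r(P_j,t)$. Thus $r_j(t)$ is the first release of task $j$ at or after time $t$. We have
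\begin{equation}\label{eq:r}
 t\le r(p,t)\le t+p,\qquad r(p,2t)\le2r(p,t),\qquad r(p,t)\le2t\ \text{ if }p\le2t .
\end{equation}
A \emph{release time} is a positive integer multiple of one of the periods.

The exact test of Lehoczky, Sha and Ding~\cite{LSD89} says that the task set is schedulable if and only if, for each $i$, some $t\in(0,P_i]$ satisfies $\sum_{j\le i}c_j\lceil t/P_j\rceil\le t$. Hence $\mu_P(U)=\Pr(L\le1/U)$, where
\[
 L=\max_{1\le i\le n}L_i,\qquad L_i=\min_{0<t\le P_i}\frac1{tS}\sum_{j\le i}r_j(t)X_j .
\]

\begin{lemma}\label{lem:double}
The minimum defining $L_i$ is attained at a release time in $(P_i/2,P_i]$. For $k\le i$ and $0<t\le P_i$,
\[
 L_i\le\frac1{tS}\sum_{j\le k}r_j(t)X_j+\frac2S\sum_{k<j\le i}X_j .
\]
In particular, $L_i\le L_k+\frac2S\sum_{k<j\le i}X_j$.
\end{lemma}
\begin{proof}
Double $t$ until it lies in $(P_i/2,P_i]$, and then round it up to a release time. By~\eqref{eq:r} no ratio $r_j(t)/t$ increases, and at the end the ratios with $j\le i$ are at most $2$.
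\end{proof}

From now on, minima over $t$ are taken over release times. To compare $L$ with a level $z$, define the \emph{excess}
\[
 G_i(t)=\sum_{j\le i}r_j(t)X_j-ztS ,
\]
so that $L_i-z=\min_{t\le P_i}G_i(t)/(tS)$. If $\mathcal I$ is a nonempty set of tasks with periods in $[1,D]$, Lemma~\ref{lem:double} gives
\begin{equation}\label{eq:transfer}
 \Bigl|\max_{i\in\mathcal I}\ \min_{1/2\le t\le P_i}G_i(t)\Bigr|
 \le DS\,\Bigl|\max_{i\in\mathcal I}L_i-z\Bigr| .
\end{equation}
Since $r_j(t)=P_j$ for $t\le P_j$, we also have
\begin{equation}\label{eq:shift}
 G_i(t)=G_n(t)-\sum_{j>i}P_jX_j\qquad(t\le P_i).
\end{equation}
So, within any set of instants that precede their deadlines, all tasks agree on which instant is best.

For a set $J$ of tasks, let
\[
 g_J(t)=\bigl(r_j(t)-zt\bigr)_{j\in J},\qquad
 \|v\|^2=\frac1{|J|}\sum_{j\in J}v_j^2\quad(v\in\mathbb R^J).
\]
If $J\subseteq\{1,\dots,i\}$, then $g_J(t)$ lists the coefficients of the variables $X_j$, $j\in J$, in $G_i(t)$.

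\section{Limits to the sharpness of thresholds}
\label{sec:lower}

We first show that the excess must fluctuate unless its coefficient vectors cancel. We then find the utilizations at which they can cancel.

\subsection{Preliminaries}

The first lemma uses the perturbation method of Chatterjee~\cite{C19}.

\begin{lemma}\label{lem:direction}
Fix $\sigma,C>0$. Let $J$ be a set of $M$ tasks, and let $v^0,v^1\in[-C,C]^J$ be such that every point of the segment joining them has norm at least $\sigma$. Let $\Phi$ be built by maxima and minima from finitely many forms $d+\sum_{j\in J}g_jX_j$. Suppose that each $d$ depends only on the variables outside $J$, and that each $g$ is a deterministic vector within distance $\sigma/8$ of $v^0$ or $v^1$. Then, for $0<\delta\le1$,
\[
 \Pr\bigl(|\Phi|\le\delta\sqrt M\bigr)=O\bigl(\sqrt\delta+1/M\bigr),
\]
with a constant that depends only on $\sigma$ and $C$.
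\end{lemma}
\begin{proof}
Condition on the variables outside $J$. We may assume that $M\ge4C^2$. Let $v$ be the point of the segment nearest to the origin, so that $M^{-1}\sum_jv^e_jv_j\ge\|v\|^2\ge\sigma^2$ for $e=0,1$. By Chebyshev's inequality, with probability $1-O(1/M)$,
\[
 \frac1M\sum_jv^e_jv_jX_j\ge\tfrac34\|v\|^2\quad(e=0,1),\qquad
 \frac1M\sum_jv_j^2X_j^2\le4\|v\|^2 .
\]
On this event the Cauchy--Schwarz inequality gives, for all the vectors $g$ at once,
\[
 \frac1M\sum_jg_jv_jX_j\ge\tfrac34\|v\|^2-\tfrac\sigma8\cdot2\|v\|\ge\tfrac12\sigma^2 .
\]
Put $X^y_j=(1+yv_j)X_j$ for $j\in J$ and $0\le y\le y_0:=\sqrt{\delta/M}$. On the same event every form, and hence $\Phi(X^y)$, increases with $y$ at rate at least $\sigma^2M/2$. So the values of $y$ with $|\Phi(X^y)|\le\delta\sqrt M$ fill at most a fraction $4\sqrt\delta/\sigma^2$ of $[0,y_0]$.

The relative entropy of the law of $X^y$ with respect to that of $X$ is
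\[
 \sum_j\bigl(yv_j-\ln(1+yv_j)\bigr)\le C^2y^2M\le C^2\delta .
\]
By Pinsker's inequality the two laws are within $C\sqrt\delta$ in total variation. Averaging over $y$, the probability in question is at most $C\sqrt\delta+4\sqrt\delta/\sigma^2+O(1/M)$.
\end{proof}

\begin{lemma}\label{lem:cells}
Fix $D_0,\rho,\sigma>0$. Let $1\le D\le D_0$ and $1\le z\le2$, and let $J$ be a set of $M$ tasks with periods at most $D$. The following hold with constants that depend only on $D_0,\rho,\sigma$.
\begin{enumerate}
\item[(a)] The interval $[1/2,D]$ can be partitioned into $O(1)$ intervals, called cells, such that $\|g_J(t)-g_J(t')\|\le\rho$ whenever $t$ and $t'$ lie in the same cell.
\item[(b)] Let $J\subseteq\{1,\dots,i\}$ and $P_i\le D$. If $T\subseteq[1/2,P_i]$ is a nonempty set of release times on which $\|g_J(t)\|\ge\sigma$, then for $0<\delta\le1$,
\[
 \Pr\Bigl(\bigl|\min_{t\in T}G_i(t)\bigr|\le\delta\sqrt M\Bigr)=O\bigl(\sqrt\delta+1/M\bigr).
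\]
\end{enumerate}
\end{lemma}
\begin{proof}
On $[1/2,D]$ each $r_j$ is nondecreasing and at most $2D$. So the function $\psi(t)=t+M^{-1}\sum_{j\in J}r_j(t)$ is increasing, with values in $[0,3D]$. If $|\psi(t)-\psi(t')|\le\xi$, then $\|g_J(t)-g_J(t')\|\le\sqrt{2D\xi}+2\xi$. For (a), take the preimages under $\psi$ of intervals of a sufficiently small constant length $\xi$. Some cells may be single points.

For (b), apply (a) with $\rho=\sigma/8$. The minimum over $T$ equals the minimum over $T\cap I$ for some cell $I$. Apply Lemma~\ref{lem:direction} to each nonempty $T\cap I$, with $v^0=v^1=g_J(t)$ for any $t\in T\cap I$, and add the bounds.
\end{proof}

\subsection{When fluctuations can cancel}

The next lemma is the source of the constants $U_c$ and $5/6$. It concerns a limiting workload, in which the period of a typical task is a random variable $p$.

\begin{lemma}\label{lem:cancel}
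Let $\ln2\le U<1$, and let $p$ be a random variable in $(0,D]$ such that $W(t):=U\,\E\, r(p,t)\ge t$ for all $t\in(0,D]$. Let $0<t_0\le t_1\le D$ and $\lambda\ge0$, with $t_0=t_1$ if $\lambda=0$. Suppose that, almost surely,
\begin{equation}\label{eq:cancel}
 \lambda\bigl(r(p,t_0)-t_0/U\bigr)+\bigl(r(p,t_1)-t_1/U\bigr)=0 .
\end{equation}
Then $U\ge U_c$. If $\lambda=0$, then $t_1=D$ and $U\ge5/6$.
\end{lemma}
\begin{proof}
Taking expectations in~\eqref{eq:cancel} shows that $W(t_0)=t_0$ and $W(t_1)=t_1$. If $2t_0\le t_1$, then $2t_0\le W(2t_0)\le2W(t_0)=2t_0$, so $r(p,2t_0)=2r(p,t_0)$ almost surely. We may then replace $(t_0,\lambda)$ by $(2t_0,\lambda/2)$. So assume that $t_1<2t_0$.

Put $s=\lambda+1$, $k=\lceil t_0/p\rceil$ and $l=\lceil t_1/p\rceil$, and rescale time so that $\lambda t_0+t_1=U$. Then, almost surely,
\[
 U=(s-1)t_0+t_1,\qquad 1/p=(s-1)k+l,\qquad k\le l\le2k .
\]
We use the following rule. If $t^{(1)},t^{(2)},\dots$ are finitely many instants in $(0,D]$ and $\sum_a\lceil t^{(a)}/p\rceil\le xk+yl$ almost surely, then
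\[
 \sum_at^{(a)}\le\sum_aW(t^{(a)})\le xW(t_0)+yW(t_1)=xt_0+yt_1 .
\]
Since $1/p\le sl$ and $1/p\le(s+1)k$, the rule gives
\begin{equation}\label{eq:one}
 t_1\ge\min\Bigl(D,\frac1s\Bigr),\qquad t_0\ge\min\Bigl(D,\frac1{s+1}\Bigr).
\end{equation}
Let $t'=\min(t_0,\frac2{3s})$ and $t''=\min(t_1,\frac2{2s+1})$. We claim that
\begin{equation}\label{eq:two}
 t_1\ge\frac5{6s},\qquad t_0+2t_1\ge\frac1s+t'+t''.
\end{equation}
Both inequalities are clear if $t_1\ge1/s$. Otherwise~\eqref{eq:one} gives $p\le D=t_1<1/s$, so $l\ge2$. Also $st_1\ge U>2/3$, so the instants $\frac1{2s}$ and $\frac2{3s}$ lie in $(0,D]$.

For the first inequality, apply the rule to $\frac1{2s},\frac1{2s},\frac2{3s}$. Their ceilings add up to at most $2\lceil l/2\rceil+\lceil2l/3\rceil$, which is at most $2l$ for $l\ge2$.

For the second, apply the rule to $\frac1{2s},\frac1{2s},t',t''$. Their ceilings add up to at most $2\lceil l/2\rceil+k+l$. This equals $k+2l$ when $l$ is even. When $l\ge3$ is odd we must save one unit. If $k=l$, then $\lceil t'/p\rceil\le\lceil2l/3\rceil\le k-1$. If $k<l$, then
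\[
 1/p\le s(l-1)+1\le(l-1)(2s+1)/2,
\]
so $\lceil t''/p\rceil\le l-1$. This proves~\eqref{eq:two}.

If $t_0=t_1$, then $U=st_1\ge5/6$. If $\lambda=0$ we also have $s=1$ and $t_1=U<1$, so $t_1=D$ by~\eqref{eq:one}.

It remains to treat $t_0<t_1$, where~\eqref{eq:one} gives $t_0\ge1/(s+1)$. Note that, for $y>0$,
\[
 F(y):=\frac5{3y}+\frac{y-2}{y+1}=\frac45+\frac{3y^2-17y+25}{15y(y+1)}>\frac45>U_c .
\]

\emph{Case 1: $t'=t_0$.} For either value of $t''$, \eqref{eq:two} gives $t_1\ge\frac1{2s}+\frac1{2s+1}$. Hence $U\ge\gamma(s)\ge U_c$.

\emph{Case 2: $t'=\frac2{3s}$ and $t''=t_1$.} Then $t_0+t_1\ge\frac5{3s}$. For $s\le2$ we get $U=(s-1)(t_0+t_1)+(2-s)t_1\ge5/6$. For $s\ge2$ we get $U=(t_0+t_1)+(s-2)t_0\ge F(s)$.

\emph{Case 3: $t'=\frac2{3s}$ and $t''=\frac2{2s+1}$.} Then $t_0+2t_1\ge\frac5{3s}+\frac2{2s+1}$. For $s\le3/2$ we get $U=(s-1)(t_0+2t_1)+(3-2s)t_1\ge F(2s)$. For $s\ge3/2$, put $y=s-2\ge-1/2$. Then
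\begin{align*}
 U=\tfrac12(t_0+2t_1)+(s-\tfrac32)t_0
 &\ge\frac5{6s}+\frac1{2s+1}+\frac{s-3/2}{s+1}\\
 &=\frac{25}{32}+\frac{42y^3+91y^2-23y+6}{96s(s+1)(2s+1)} .
\end{align*}
The numerator is at least $70y^2-23y+6>0$. So $U>25/32>U_c$.
\end{proof}

Compactness turns this into a statement about finite task sets.

\begin{lemma}\label{lem:gap}
For each $U\in[\ln2,1)$ there is a $\sigma>0$ with the following property. Let $P_1,\dots,P_N\le1\le D$, and suppose that
\begin{equation}\label{eq:heavy}
 \frac1N\sum_{j\le N}r_j(t)\ge(1/U-\sigma)\,t\qquad\text{for all }t\in(0,D].
\end{equation}
Then $D\le2/(1-U)$, and the vectors $\hat g(t)=(r_j(t)-t/U)_{j\le N}$ satisfy:
\begin{enumerate}
\item[(i)] $\|\hat g(t)\|\ge\sigma$ for $\frac12\le t\le\frac{1+U}2D$;
\item[(ii)] if $U<5/6$, then $\|\hat g(t)\|\ge\sigma$ for all $t\in[\frac12,D]$;
\item[(iii)] if $U<U_c$, then $\|\theta\hat g(t_0)+(1-\theta)\hat g(t_1)\|\ge\sigma$ for all $t_0,t_1\in[\frac12,D]$ and $\theta\in[0,1]$.
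\end{enumerate}
\end{lemma}
\begin{proof}
At $t=D$, \eqref{eq:r} and~\eqref{eq:heavy} give $1/U-\sigma\le1+1/D$. This bounds $D$ as stated once $\sigma\le(1-U)/2$.

Suppose that one of (i)--(iii) has counterexamples with $\sigma\to0$. Each supplies $t_0\le t_1$ and $\theta$ with $\|\theta\hat g(t_0)+(1-\theta)\hat g(t_1)\|<\sigma$; for (i) and (ii) we take $t_0=t_1$ and $\theta=0$. Pass to a subsequence along which $D,t_0,t_1,\theta$ converge, and use the same letters for the limits. We may also assume that $(P_j,r_j(t_0),r_j(t_1))$, for a uniformly random $j\le N$, converges in law to a triple $(p,y_0,y_1)$. Then
\begin{equation}\label{eq:limit}
 \theta(y_0-t_0/U)+(1-\theta)(y_1-t_1/U)=0\quad\text{almost surely}.
\end{equation}

Set $r(0,t)=t$. The function $r(\cdot,t)$ is bounded on $[0,1]$ and continuous except at the points $t,t/2,t/3,\dots$. For all but countably many $t<D$, none of these points is an atom of $p$, and then~\eqref{eq:heavy} gives $\E\,r(p,t)\ge t/U$. By left continuity in $t$, this holds for all $t\in(0,D]$.

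The function $r$ is jointly lower semicontinuous, so $y_e\ge r(p,t_e)$ almost surely for $e=0,1$. Taking expectations in~\eqref{eq:limit} now shows that $y_e=r(p,t_e)$ almost surely for each $e$ that has positive weight. Since $U<1$, \eqref{eq:limit} also rules out $p=0$.

So Lemma~\ref{lem:cancel} applies. We take $\lambda=\theta/(1-\theta)$ if $0<\theta<1$. Otherwise we take $\lambda=0$ and use the one instant that has positive weight. Its conclusions $t_1=D$, $U\ge5/6$ and $U\ge U_c$ contradict the assumptions of (i), (ii) and (iii), respectively.
\end{proof}

\subsection{Main lower bound}

\begin{theorem}\label{th:lower}
Let $U_n\to U\in[\ln2,1)$ and $0<h_n=o(n^{-\kappa(U)})$. In the model of Section~\ref{sec:model},
\[
 \sup_P\ \bigl[\mu_P(U_n-h_n)-\mu_P(U_n+h_n)\bigr]\longrightarrow0,
\]
where the supremum is over all vectors of $n$ periods.
\end{theorem}
\begin{proof}
Write $\kappa=\kappa(U)$ and $z=1/U_n$, and take any sequence of period vectors. It suffices to show that $\Pr(|L-z|\le h)\to0$ when $h=\delta n^{-\kappa}$ and $\delta=\delta_n\to0$. We may enlarge $\delta$ so that $\delta\ge1/\ln n$. Whenever the argument splits into cases, we treat the corresponding subsequences separately. Put
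\[
 m=\lceil\delta n^{2-2\kappa}\rceil,\qquad N=n-\lceil\delta n\rceil,
\]
and rescale time so that $P_N=1$. With high probability $S\le2n$.

\medskip\noindent\emph{Step 1: only the last $m$ tasks matter.} We have
\[
 S\Bigl(\max_{i\le n-m}L_i-z\Bigr)=d-z\sum_{j>n-m}X_j,
\]
where $d$ depends only on $X_1,\dots,X_{n-m}$. Since $2nh\le2\sqrt{\delta m}$ and $m\to\infty$, Lemma~\ref{lem:direction} shows that $\max_{i\le n-m}L_i$ is within $h$ of $z$ with probability $o(1)$.

\medskip\noindent\emph{Step 2: tasks with slack do not matter.} Take $\sigma$ from Lemma~\ref{lem:gap}. Call a task $i\ge N$ \emph{slack} if the inequality in~\eqref{eq:heavy} fails at some $t\le P_i$. Such an instant for the first slack task serves for all later tasks, and by doubling we may take it to be at least $1/2$. Then $r_j(t)/t\le2$ for $j\le N$. Apply Lemma~\ref{lem:double} with this $t$ and $k=N$. By Chebyshev's inequality, with high probability every slack task has $L_i\le1/U-\sigma/2<z-h$.

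It therefore remains to bound the probability of the event
\[
 \mathcal E:\quad L\le z+h,\ \text{ and } L_i\ge z-h\text{ for some task $i>n-m$ that is not slack}.
\]
We may assume that some task $i>n-m$ is not slack. Let $D$ be the largest period of such a task. Then~\eqref{eq:heavy} holds, so $D\le2/(1-U)$. Write $g(t)=g_J(t)$ for $J=\{1,\dots,N\}$. Because $z\to1/U$, conclusions (i)--(iii) of Lemma~\ref{lem:gap} hold for $g$, with $\sigma/2$ in place of $\sigma$, when $n$ is large.

\medskip\noindent\emph{Step 3: the case $\kappa=1/2$.} Here $n-m=N$. Partition $[1/2,D]$ into cells for $g$, using Lemma~\ref{lem:cells}(a) with $\rho=\sigma/16$. Let $I$ be a cell that contains the period of some task $i>N$, and let $I'$ be $I$ or an earlier cell. Define
\[
 \Phi_{I',I}=\max_{i>N,\ P_i\in I}\ \min_{t\in I'\cup I,\ t\le P_i}G_i(t).
\]
By (iii) and Lemma~\ref{lem:direction}, $\Pr(|\Phi_{I',I}|\le2D\delta\sqrt n)=o(1)$, uniformly over the $O(1)$ pairs of cells.

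If $\mathcal E$ occurs and $S\le2n$, then by~\eqref{eq:transfer} some cell $I$ satisfies
\[
 \Bigl|\max_{i>N,\ P_i\in I}\ \min_{1/2\le t\le P_i}G_i(t)\Bigr|\le2D\delta\sqrt n .
\]
Among the release times in cells before $I$, choose one that minimizes $G_n$, and let $I'$ be its cell. If there is none, let $I'=I$. By~\eqref{eq:shift}, the chosen instant also minimizes $G_i$ over those cells for every $i$ with $P_i\in I$. So the displayed quantity equals $|\Phi_{I',I}|$. A union bound gives $\Pr(\mathcal E)\to0$.

\medskip\noindent\emph{Step 4: the case $\kappa=3/4$.} Let $i=n-m$. By Lemma~\ref{lem:double}, with high probability $L_{i'}\le L_i+3m/n$ for all $i'>i$. Also $h\le m/n$. So, outside an event of probability $o(1)$, $\mathcal E$ implies $|L_i-z|\le4m/n$, and hence
\begin{equation}\label{eq:single}
 \Bigl|\min_{1/2\le t\le P_i}G_i(t)\Bigr|\le8Dm .
\end{equation}
Here $m=o(\sqrt n)$. By (ii) and Lemma~\ref{lem:cells}(b), the event~\eqref{eq:single} has probability $o(1)$.

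\medskip\noindent\emph{Step 5: the case $\kappa=7/8$.} The reduction to~\eqref{eq:single} is unchanged. Put
\[
 M=\lceil\delta\sqrt n\rceil,\qquad k=i-M\ge N,\qquad\eta=(1+U)/2 .
\]

Suppose first that $P_k\le\eta D$. The reasoning that gave~\eqref{eq:single} applies to task $k$ as well, and gives
\[
 \Bigl|\min_{1/2\le t\le P_k}G_k(t)\Bigr|\le8D(M+m)=o(\sqrt n).
\]
By (i) and Lemma~\ref{lem:cells}(b), this has probability $o(1)$.

Suppose instead that $P_k>\eta D$. Split the release times in~\eqref{eq:single} into those with $t\le\eta D$ and those with $t>\eta D$. It suffices to show, for each nonempty part, that the minimum over that part lies in $[-8Dm,8Dm]$ with probability $o(1)$. For the first part this follows from (i) and Lemma~\ref{lem:cells}(b).

For the second part take $J=\{k+1,\dots,i\}$. For $j\in J$, both $P_j$ and $t$ lie in $(\eta D,D]$. So either $r_j(t)=P_j\le t/\eta$ or $r_j(t)=2P_j\ge2\eta t$. Since $\ln2\le U<1$, we have $1/\eta<1/U<2\eta$. Hence every coordinate of $g_J(t)$ is bounded away from zero. As $m=o(\sqrt M)$ and $M\to\infty$, Lemma~\ref{lem:cells}(b) completes the proof.
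\end{proof}

\begin{remark}[Random periods]
The theorem is uniform in $P$. By averaging, it also holds for random periods with any joint distribution, provided that they are independent of the utilizations.
\end{remark}

\begin{remark}[Moving thresholds]
The location $U_n$ may vary with $n$. Passing to convergent subsequences shows that, for fixed $\epsilon$, threshold intervals that stay bounded away from utilization $1$ have width $\Omega(n^{-7/8})$. Harmonic periods show that the restriction is needed.
\end{remark}

\section{Period sets with the sharpest thresholds}
\label{sec:upper}

In this section $U$ and $\epsilon$ are fixed, $z=1/U$, and $n$ is large. Implied constants may depend on $U$ and $\epsilon$.

\subsection{A tail of graded periods}

We start with a \emph{base} of $n-m$ tasks, where $1\le m=O(\sqrt n)$. Its periods are bounded below by a positive constant and are smaller than some $q=O(1)$. Given a constant $\lambda>0$, we append a \emph{tail} of $m$ tasks with periods
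\[
 q_l=q\Bigl(1+\frac{(2+\lambda)\,l}{zn}\Bigr),\qquad l=1,\dots,m .
\]
We require that no base task has a release in $[q,q_m]$.

Early tail tasks will complete before a certain base period $t_0$, and late ones benefit from their later deadlines. The task most at risk lies between the two groups. The spacing of the $q_l$ makes its excess a weighted average of the excesses at $t_0$ and at $q$.

To make this precise, let $S_0=X_1+\dots+X_{n-m}$, and put
\[
 H_i(t)=\sum_{j\le i}r_j(t)X_j-zt(S_0+m)\quad(i\le n-m),\qquad H=H_{n-m}.
\]

\begin{lemma}\label{lem:tail}
Let $t_0$ be a base period. Suppose that, with probability at least $1-\epsilon/2$, all of the following hold:
\begin{enumerate}
\item[(H1)] $-qm\le H(t_0)\le0$, and $H(t)\ge0$ at every other release time $t<q$;
\item[(H2)] $|\lambda H(t_0)+H(q)|\le\sqrt m$;
\item[(H3)] every task $i$ with $P_i<t_0$ has $H_i(t)\le0$ at some release time $t\le P_i$.
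\end{enumerate}
Then $|L-z|=O(\sqrt m/n)$ with probability at least $1-\epsilon$.
\end{lemma}
\begin{proof}
By the inequalities of Chebyshev and Kolmogorov, with probability at least $1-\epsilon/2$ we have $S=n+O(\sqrt n)$ and
\[
 X_{n-m+1}+\dots+X_{n-m+l}=l+O(\sqrt m)\qquad\text{for all }l\le m .
\]
Assume this and (H1)--(H3). For base tasks, $G_i(t)=H_i(t)+O(\sqrt m)$. Those with $P_i\ge t_0$ have $H_i(t_0)\le H(t_0)\le0$. With (H3), every base task therefore has $\min_{t\le P_i}G_i(t)\le O(\sqrt m)$.

Now let $i=n-m+l$. The release times up to $q_l$ are the base releases before $q$ and the instants $q_1,\dots,q_l$. Since $q_m-q=O(m/n)$ and $m^2/n=O(1)$, at a base release $t<q$ we have
\[
 G_i(t)=H(t)+ql+O(\sqrt m).
\]
At $t=q_a$ with $a\le l$, we have $H(q_a)=H(q)-(2+\lambda)qa+O(1)$, and the first $a-1$ tail tasks have released two jobs each. Thus
\[
 G_i(q_a)=H(q)-(2+\lambda)qa+q(l+a)+O(\sqrt m).
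\]
The main term of the first expression is least at $t=t_0$, and that of the second at $a=l$. Put $x_l=H(t_0)+ql$. By (H2),
\[
 \min_{t\le P_i}G_i(t)=\min(x_l,-\lambda x_l)+O(\sqrt m).
\]
The main term here is never positive, and by (H1) some $l$ has $|x_l|\le q$. So $|\max_i\min_{t\le P_i}G_i(t)|=O(\sqrt m)$. Since $tS=\Theta(n)$ at all the release times involved, the lemma follows.
\end{proof}

\subsection{The constructions}

\begin{theorem}\label{th:upper}
Let $U\in(\ln2,1)$ with $U\ne U_c$, and let $0<\epsilon<1/2$. There is a constant $C$ such that, for all large $n$, some vector $P$ of $n$ periods satisfies
\[
 \mu_P\bigl(U-Cn^{-\kappa(U)}\bigr)\ge1-\epsilon,\qquad
 \mu_P\bigl(U+Cn^{-\kappa(U)}\bigr)\le\epsilon .
\]
\end{theorem}
\begin{proof}
It suffices to arrange that $|L-z|=O(n^{-\kappa(U)})$ with probability at least $1-\epsilon$.

\medskip\noindent\emph{The range $\ln2<U<U_c$.} Choose $k$ with $k(2^{1/k}-1)<U$, and use the periods $2^{a/k}$, $0\le a<k$, of Liu and Layland~\cite{LL73}. Among tasks with the same period, the last has the largest $L_i$. So $L=\Lambda(x)$, where $x_a$ is the fraction of $S$ held by the tasks of period $2^{a/k}$ and
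\[
 \Lambda(x)=\max_{a}\ \min_{b\le a}\ 2^{-b/k}\sum_{c\le a}r(2^{c/k},2^{b/k})\,x_c .
\]
The function $\Lambda$ is Lipschitz. It equals $1$ at $(1,0,\dots,0)$. At $(1/k,\dots,1/k)$, every term with $a=k-1$ equals $1/(k(2^{1/k}-1))>z$. So $\Lambda(x^*)=z$ for some $x^*$ on the open segment between these two points. Give period $2^{a/k}$ to $x_a^*n+O(1)$ tasks. By Chebyshev's inequality, $x=x^*+O(n^{-1/2})$ with probability at least $1-\epsilon$.

\medskip\noindent\emph{The range $U_c<U<5/6$.} Let $s=s^*$, $\lambda=s-1$ and $\Delta=U-U_c$, so that $0<\Delta<0.054$. Put
\[
 p_1=\frac1{2s+1},\quad p_2=\frac1{2s},\quad p_3=t_0=\frac1{s+1},\quad \bar q=p_1+p_2+\Delta .
\]
Then $\lambda t_0+\bar q=U$. Both $p_2-p_1$ and $p_3-p_2$ exceed $0.06$. The first release times of these three periods are $p_1<p_2<p_3<2p_1<2p_2$, and $2p_1<\bar q<2p_2$. The numbers of jobs released before $t_0$ are $(2,2,1)$, and the numbers released before $\bar q$ are $(3,2,2)$. Hence
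\begin{equation}\label{eq:identity}
 \lambda\,r(p_a,t_0)+r(p_a,\bar q)=1\qquad(a=1,2,3).
\end{equation}

Define the positive numbers
\[
 b_1=p_2-p_1,\qquad b_2=p_3-p_2-\Delta/2,\qquad b_3=2p_1-p_3+\Delta,
\]
and let $V(t)=\sum_ab_a\lceil t/p_a\rceil$. Direct calculation gives
\[
\begin{array}{c|ccccc}
 t&p_1&p_2&p_3&2p_1&\bar q\\ \hline
 V(t)-t&\Delta/2&\Delta/2&0&\Delta&0
\end{array}
\]
By~\eqref{eq:identity}, $\sum_ab_a/p_a=\lambda V(t_0)+V(\bar q)=U$.

Let $m=\lceil K\sqrt n\rceil$ for a large constant $K$, and let $q=\bar q-Um/n$. Then $[q,q_m]\subset(2p_1,2p_2)$. Form a base of $n-m$ tasks, of which $znb_a/p_a+O(m)$ have period $p_a$. Thus
\[
 \E H(t)=zn\,(V(t)-t)+O(m).
\]
Changing one task's period from $p_3$ to $p_2$ raises $\E H(t_0)$ by the constant $2p_2-p_3>0$. By making $O(m)$ such changes, in one direction or the other, we arrange that $\E H(t_0)=-qm/2+O(1)$.

For $t\le q$, the variance of each $H_i(t)$ is at most an absolute constant times $n$. So the table and Chebyshev's inequality give (H1) with probability at least $1-\epsilon/4$, if $K$ is large enough. By~\eqref{eq:identity},
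\[
 \lambda H(t_0)+H(q)=S_0-\Bigl(1-\frac mn\Bigr)(S_0+m)=\frac mn\,(S_0+m-n).
\]
This has mean $0$ and variance $O(1)$, so (H2) holds with high probability. If $i$ is the last task of period $p_2$, then
\[
 \E H_i(p_1)=zn(b_1+b_2-p_1)+O(m),\qquad b_1+b_2-p_1=p_3-2p_1-\Delta/2<0 .
\]
As $H_i(p_1)$ increases with $i$, (H3) holds with high probability. Lemma~\ref{lem:tail} gives $|L-z|=O(\sqrt m/n)=O(n^{-3/4})$.

\medskip\noindent\emph{The range $5/6\le U<1$.} Now $1<z\le6/5$. For a large constant $K$, put
\begin{gather*}
 M=\lceil K\sqrt n\rceil,\qquad m=\lceil K\sqrt M\rceil,\qquad\lambda=\frac{2-z}{z-1},\\
 t_0=\frac{6(n-M)-4m}{zn-M},\qquad q=t_0+\frac{t_0M-2(1+\lambda)m}{zn}.
\end{gather*}
Both $t_0$ and $q$ equal $6U+O(M/n)$, and $4<t_0<q<q_m<6$. The base has $M$ tasks of period $t_0$. Its other $n-M-m$ tasks have period $2$ or $3$, in proportions fixed below. Let $A$ be the sum of the $X_j$ over periods $2$ and $3$, and let $B$ be the sum over period $t_0$.

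On $(4,6]$ we have $r(2,t)=r(3,t)=6$. Therefore
\begin{align*}
 H(t_0)&=(6-zt_0)A+(1-z)t_0B-zt_0m,\\
 H(q)&=(6-zq)A+(2t_0-zq)B-zqm .
\end{align*}
Our choices give $\E H(t_0)=-2m$ and $\E H(q)=2\lambda m$. Both coefficients of $A$ are $O(M/n)$. So $H(t_0)$ has variance $(z-1)^2t_0^2M+O(1)\le2M$, and it lies in $[-4m,0]$ with probability at least $1-1/(2K^2)$. In $\lambda H(t_0)+H(q)$ the coefficient of $B$ is $z(t_0-q)$, which is also $O(M/n)$. This variable therefore has mean $0$ and variance $O(M^2/n)=O(1)$, and (H2) holds with high probability.

The other release times before $q$ are $2$, $3$ and $4$. If $n_2$ tasks have period $2$, then
\[
 \E H(3)=n_2+3(n-M-m)+t_0M-3zn .
\]
Choose $n_2=3(z-1)n+O(M)$ so that $\E H(3)=M+O(1)$. This is possible because $0<3(z-1)\le3/5$. We have the identities
\begin{align*}
 2H(3)+H(4)&=(12-10z)A+(3t_0-10z)B-10zm,\\
 2H(2)&=H(4)+t_0B .
\end{align*}
Since $10z\le12$ and $t_0\ge5-o(1)$, the first gives $\E H(4)\ge(1-o(1))M$. Also $\E[H(3)-t_0B]\le-3M$. The variances of $H(3)$, $H(4)$ and $H(3)-t_0B$ are at most an absolute constant times $n$. So for large enough $K$, with probability at least $1-\epsilon/4$,
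\[
 -4m\le H(t_0)\le0,\qquad 0\le H(3)\le t_0B,\qquad H(4)\ge0 .
\]
The second identity then gives $H(2)\ge0$, so (H1) holds. Tasks of period $3$ have $H_i(3)\le H(3)-t_0B\le0$. Tasks of period $2$ have $H_i(2)\le2S_0-2z(S_0+m)\le0$. So (H3) holds too. Lemma~\ref{lem:tail} gives $|L-z|=O(\sqrt m/n)=O(n^{-7/8})$.
\end{proof}

\begin{corollary}
In the model of Section~\ref{sec:model}, $w_n(U,\epsilon)=\Theta(n^{-\kappa(U)})$ for all fixed $U\in(\ln2,1)\setminus\{U_c\}$ and $\epsilon\in(0,1/2)$.
\end{corollary}
\begin{proof}
Theorem~\ref{th:upper} is the upper bound. If $n^{\kappa(U)}w_n(U,\epsilon)\to0$ along a subsequence, then along it some $\mu_P$ drops by at least $1-2\epsilon$ within $o(n^{-\kappa(U)})$ of $U$. This contradicts Theorem~\ref{th:lower}.
\end{proof}

\section{Related work}
\label{sec:related}

Liu and Layland~\cite{LL73} found the worst-case utilization bound for the rate monotonic policy. Lehoczky, Sha and Ding~\cite{LSD89} gave the exact test on which we build. They also determined the limiting breakdown utilization when task parameters are drawn from fixed distributions. Bini and Buttazzo~\cite{BB05} examined the bias of task generators and argued for uniform sampling of utilizations. Park, Natarajan and Kanevsky~\cite{PNK96} and Lee, Sha and Peddi~\cite{LSP04} used linear programs to obtain utilization bounds for known periods. The inequalities in Lemma~\ref{lem:cancel} can be read as dual certificates for programs of that kind.

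The closest work is that of Gopalakrishnan~\cite{G09}, who approached sharpness through the theorem of Bourgain in~\cite{F99} and raised the question of the width. His conjecture is an upper bound on the width, and our theorems neither prove nor refute it. They determine where, and by how much, a choice of periods can beat it. We know of no earlier lower bound on the width that holds for all periods, and of no earlier example with width $o(n^{-1/2})$ away from full utilization.

Two ideas in our lower bound come from probability theory. Wilson~\cite{W02} showed that the transition for random $k$-SAT cannot be too narrow, because many clauses are bystanders that do not affect satisfiability. Step~1 in the proof of Theorem~\ref{th:lower} uses tasks of lower priority in the same way. In scheduling the task that decides the outcome may have very few bystanders, which leaves room for exponents above $1/2$. Chatterjee~\cite{C19} bounds fluctuations from below by rescaling independent variables at a small cost in total variation, and Lemma~\ref{lem:direction} is an application of that method.

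There are also general anti-concentration inequalities for min--max statistics of Gaussian arrays, such as that of Peccati and Turchi~\cite{PT21}, which carries a factor equal to the number of rows. Here there is one row for each task. We avoid that loss through Lemma~\ref{lem:double} and identity~\eqref{eq:shift}, which use the structure of rate monotonic scheduling.

\section{Conclusions}
\label{sec:conclusions}

For rate monotonic scheduling with uniformly random utilizations, the location of a threshold limits its sharpness. The best exponent is $1/2$ below $U_c=0.7806\ldots$, $3/4$ between $U_c$ and $5/6$, and $7/8$ from $5/6$ up to, but not including, $1$. The sequence does not continue to $15/16$.

The lower bounds apply to all periods. The constructions, in contrast, are asymptotic and are tuned to $n$, $U$ and $\epsilon$, and we do not claim that they describe typical workloads.

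Some questions remain. We have not determined the least width at $U_c$ itself, or its behavior when the location tends to $1$ with $n$. Our arguments also rely on deadlines being equal to periods. It would be interesting to know whether other deadline models have more than three exponents.

\begin{thebibliography}{10}

\bibitem{BB05}
E.~Bini and G.~C. Buttazzo.
Measuring the performance of schedulability tests.
{\em Real-Time Systems} 30 (2005), 129--154.

\bibitem{C19}
S.~Chatterjee.
A general method for lower bounds on fluctuations of random variables.
{\em Annals of Probability} 47 (2019). arXiv:1706.04290.

\bibitem{F99}
E.~Friedgut.
Sharp thresholds of graph properties, and the $k$-SAT problem (with an appendix by J.~Bourgain).
{\em Journal of the American Mathematical Society} 12 (1999), 1017--1054.

\bibitem{G09}
S.~Gopalakrishnan.
Sharp utilization thresholds for some real-time scheduling problems.
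arXiv:0912.3852, 2009.

\bibitem{LSP04}
C.-G. Lee, L.~Sha and A.~Peddi.
Enhanced utilization bounds for QoS management.
{\em IEEE Transactions on Computers} 53 (2004).

\bibitem{LSD89}
J.~Lehoczky, L.~Sha and Y.~Ding.
The rate monotonic scheduling algorithm: exact characterization and average case behavior.
In {\em IEEE Real-Time Systems Symposium} (1989), 166--171.

\bibitem{LL73}
C.~L. Liu and J.~W. Layland.
Scheduling algorithms for multiprogramming in a hard-real-time environment.
{\em Journal of the ACM} 20 (1973), 46--61.

\bibitem{PNK96}
D.-W. Park, S.~Natarajan and A.~Kanevsky.
Fixed-priority scheduling of real-time systems using utilization bounds.
{\em Journal of Systems and Software} 33 (1996).

\bibitem{PT21}
G.~Peccati and N.~Turchi.
The discrepancy between min-max statistics of Gaussian and Gaussian-subordinated matrices.
arXiv:2109.12137, 2021.

\bibitem{W02}
D.~B. Wilson.
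On the critical exponents of random $k$-SAT.
{\em Random Structures \& Algorithms} 21 (2002). arXiv:math/0005136.

\end{thebibliography}

\end{document}
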